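# When the nowcast quarter becomes a factor: a phase transition in factor-augmented sparse MIDAS regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies factor-augmented sparse MIDAS nowcasts when the quarter being nowcast is an outlier of the panel from which the factors are extracted. In a Gaussian factor model, surplus principal components are harmless up to a critical level of idiosyncratic volatility in that quarter, and they make the nowcast inconsistent beyond it. We obtain the critical level and the limit law of the error. With spherical idiosyncratic errors, the growth ratio estimator adds one surplus component by itself above a second explicit threshold. This component debiases the LASSO. Under large pervasive shocks the nowcast is asymptotically normal at nearly linear sparsity, and it is minimax with the sharp constant when the sparsity is large relative to the square root of the dimension. It can then track recessions that are missed by any given linear rule that is fitted beforehand and is consistent in calm periods. Gains from factor augmentation in a crisis therefore need not reveal a dense component.

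*Keywords:* factor models, mixed-frequency data, nowcasting, phase transition, debiased LASSO

## 1 Introduction

Nowcasts matter most in the quarters that least resemble the past. In the second quarter of 2020, many macroeconomic indicators moved by several times their usual standard deviation. A forecaster who summarizes such indicators by principal components has to compute the components for that very quarter.

Beyhum and Striaukas (2023) propose to weight high-frequency predictors with a MIDAS dictionary, to extract principal components from the weighted panel, and to add them as unpenalized regressors to a sparse-group LASSO. The growth ratio estimator of Ahn and Horenstein (2013) selects the number of components. For U.S. GDP growth, their method ties with the sparse regression before the pandemic and is far more accurate during it. They read this as evidence of a dense signal alongside the sparse one. Their theory concerns the in-sample error of a stationary model, so it does not cover the episode that produces the gain.

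In this paper, we ask what their estimator computes when the nowcast quarter is itself an outlier. The answer is that this one quarter can capture a principal component. Let $T$ be the sample size and $p$ the number of weighted predictors, with $p/T\to c$, and let $\sigma^2$ be the variance of the regression error. For Gaussian and spherical idiosyncratic errors, our results are as follows.

First, suppose that the idiosyncratic variance is multiplied by $\nu\ge1$ in the nowcast quarter, and that at least one component too many is used. The error in estimating the conditional mean of the target converges to a centered normal law with variance
$$\sigma^2\,\frac{\{c(\nu-1)^2-1\}_+}{\nu}.$$
The nowcast is thus consistent if and only if $\nu\le1+c^{-1/2}$. We also give the formula for a general MIDAS dictionary, and a lower bound on the error that holds under arbitrary dependence in the panel.

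Second, the growth ratio estimator selects exactly one component too many once the variance of the shock exceeds an explicit multiple of $\sqrt T$.

Third, this component removes the shrinkage bias of the LASSO in the direction of the shock. This is harmful when the shock is unrelated to the coefficients. It is optimal in the worst case when the shock is large and may be aligned with many small coefficients.

The main difficulty is that the components, the LASSO and the point of prediction all depend on the same data. We show that, given the leading components and everything the LASSO uses, the residual of the nowcast quarter has a Gaussian density multiplied by an even log-concave function. As a result, $\ell_2$-consistency of the LASSO is enough to control the nowcast under a volatility shock.

**Literature review.** Factor-augmented sparse regression is studied by Fan, Lou and Yu (2024), and with mixed frequencies by Beyhum and Striaukas (2023) and Babii et al. (2026). Extracting the factors from all periods up to the forecast origin is the standard construction (Stock and Watson, 2002; Bai and Ng, 2006). Liang, Mukherjee and West (2007) discuss, from a Bayesian viewpoint, whether future design points belong in a principal component analysis.

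Overstating the number of factors is known to be harmless in several settings; see Moon and Weidner (2015), Fan and Liao (2022) and Liao et al. (2026). The last paper shows that surplus components are incoherent and leave factor-augmented inference on a coefficient valid. Barigozzi and Cho (2020) show that surplus components can do harm by concentrating on a few series, and they study leave-out loadings. Hu et al. (2025) show that heavy tails create spurious factors that mislead eigenvalue-based criteria. To our knowledge, the exact boundary at which surplus components destroy a forecast, and the law of the error beyond it, are new.

The underlying eigenvector transition is known (Baik, Ben Arous and Péché, 2005; Paul, 2007), including for spikes in the time dimension (Ding and Yang, 2021). We derive the version that we need, with strong factors present, by the spectral measure method of Noiry (2021). Our conditioning argument uses the Jacobian of the singular value decomposition, as do Choi, Taylor and Tibshirani (2017) for testing the rank.

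Tripuraneni and Mackey (2020) improve prediction at a known test point by explicit debiasing; see also Zhu and Bradic (2018). Their bound for the debiased LASSO is parametric for sparsity up to order $\sqrt T/\log p$, and their lower bounds concern ridge and the LASSO. Javanmard and Montanari (2018) and Bellec and Zhang (2022) reach nearly linear sparsity with corrections built from a known design covariance. We show that the factor-augmented estimator debiases with no explicit correction, and our comparison covers all consistent linear rules. The role of sparsity $\sqrt p$ and the second moment method behind our minimax bound come from the literature on linear functionals (Cai and Guo, 2017; Collier, Comminges and Tsybakov, 2017).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For a matrix $H$, $\sigma_j(H)$ is its $j$th largest singular value, $P_H$ is the projector on its column space $\mathrm{col}(H)$, and $M_H=I-P_H$. Vertical stacking is written $(H;H')$, and $e_j$ is the $j$th coordinate vector. The constants $C,C'>0$ may change between lines, and "w.h.p." means with probability tending to one.

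## 2 Factor-augmented sparse MIDAS nowcasts

We observe $K$ high-frequency series over $n=T+1$ quarters and the target $y_t$ over the first $T$. A star denotes quarter $n$. Weighting each series with $D$ dictionary functions gives $x_t\in\mathbb R^p$, where $p=DK$. If the high-frequency panel follows a factor model with loading matrix $\widetilde B$, then
$$x_t=Bf_t+u_t,\qquad B=\widetilde B\otimes I_D,\qquad f_t\in\mathbb R^R. \tag{1}$$
The target satisfies
$$y_t=m_t+\varepsilon_t,\qquad m_t=x_t^\top\beta+f_t^\top\gamma , \tag{2}$$
and the aim is to estimate $m_*$. This is the model of Beyhum and Striaukas (2023) without the intercept, the lags, the second panel and the approximation error. The arrays $X,F,U,Y,\mathcal E$ stack the first $T$ quarters, while $\bar X,\bar F,\bar U$ stack all $n$.

Given a $p\times k$ matrix $V$ with orthonormal columns, let $\widehat F=XV$ and $\widehat f_*=V^\top x_*$, and solve
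$$(\widehat\beta,\widehat\gamma)\in\arg\min_{d,g}\ \frac1T\|Y-Xd-\widehat Fg\|^2+2\lambda\Omega(d),\qquad \Omega(d)=\mu\|d\|_1+(1-\mu)\sum_{G}\|d_G\|.$$
Here $\mu\in[0,1]$, and each group $G$ holds the $D$ coefficients of one series. The nowcast is $x_*^\top\widehat\beta+\widehat f_*^\top\widehat\gamma$. There are two natural choices of $V$.

- The *updated* nowcast $\widehat m_k$ uses the $k$ leading right singular vectors of $\bar X$. This is the standard construction.
- The *frozen* nowcast $\check m_k$ uses those of $X$.

Unless stated otherwise, we refer to the updated nowcast. We take $\widehat F$ to have rank $k$ and the singular values of $\bar X$ to be distinct, which holds for Lebesgue-almost every $\bar X$.

Let $M=M_{\widehat F}$. Then $\widehat\beta$ minimizes $T^{-1}\|M(Y-Xd)\|^2+2\lambda\Omega(d)$, and we break ties by a rule that depends only on $(MX,MY)$. Solving for $\widehat\gamma$ gives
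$$\widehat m_k=x_*^\top\widehat\beta+a^\top(Y-X\widehat\beta),\qquad a=\widehat F(\widehat F^\top\widehat F)^{-1}\widehat f_*. \tag{3}$$
The nowcast is therefore a sparse prediction plus a weighted sum of residuals. The size of the weights is measured by the *leverage* of the nowcast quarter,
$$h=\|a\|^2=\widehat f_*^\top(\widehat F^\top\widehat F)^{-1}\widehat f_* .$$

Finally, let $\ell_j=\sigma_j(\bar X)$ and $\omega_j=\ell_j^2/\sum_{i>j}\ell_i^2$. For a fixed $k_{\max}>R$, the growth ratio estimator $\widehat k$ maximizes
$$GR(j)=\frac{\log(1+\omega_j)}{\log(1+\omega_{j+1})}\quad\text{over }1\le j\le k_{\max}.$$

## 3 Theory

We begin with a finite-sample result. It allows any distribution of the panel and any values of $m_1,\dots,m_n$, whether or not they have the linear form in (2).

**Theorem 3.1.** *Let $\mathcal E\sim N(0,\sigma^2I_T)$ be independent of $(\bar X,m_1,\dots,m_n)$. The tuning parameters $\lambda$ and $\mu$ may depend on $(\bar X,MY)$.*

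*(i) We have $\widehat m_k-m_*=\sigma\sqrt h\,Z+\rho$, where $Z\sim N(0,1)$ is independent of $(h,\rho)$. Hence, for all $\kappa>0$,*
$$P(|\widehat m_k-m_*|>\kappa)\ge P(\sigma\sqrt h\,|Z|>\kappa).$$

*(ii) If (1) holds and $k>R$, then $1+h\ge\|M_Bu_*\|^2/(4\|U\|^2)$.*

Suppose that $\|U\|\le C\sqrt p$ w.h.p., as is usual for weakly dependent panels with $T=O(p)$. Then a single surplus component makes the nowcast inconsistent as soon as $\|M_Bu_*\|^2/p$ exceeds a constant. To find the exact constant, we let $T\to\infty$ under the following assumptions.

**Assumption 1.** *The integers $D,R\ge1$ are fixed and $p/T\to c\in(0,\infty)$. The matrices $\bar F$ and $B$ are nonrandom, with $F^\top F/T\to I_R$ and $\|B\|_\infty=O(1)$. The matrix $B^\top B/p$ has a limit with smallest eigenvalue $b>0$. Moreover, $\|\gamma\|=O(1)$.*

**Assumption 2.** *The vectors $u_1,\dots,u_T,\eta$ are i.i.d. $N(0,I_K\otimes\Gamma)$ for a fixed positive definite $D\times D$ matrix $\Gamma$. Independently of them, $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed.*

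**Assumption 3.** *We have $u_*=\xi+\sqrt\nu\,\eta$, where the nonrandom pair $(\xi,\nu)$ is of one of two types:*

- *a volatility shock: $\xi=0$ and $\nu\ge1$;*
- *a displacement: $\nu=1$, $\Gamma=I_D$, $B^\top\xi=0$ and $\|\xi\|_\infty=O(\|\xi\|/\sqrt p)$.*

*The size of the shock, $\theta=\nu+\|\xi\|^2/p$, grows at most polynomially in $T$, and $\|f_*\|^2=O(\theta)$.*

**Assumption 4.** *The vector $\beta$ has at most $s$ nonzero entries, where $s\ge1$ and $s\log p=o(T)$. The penalty is $\lambda=C_\lambda\sqrt{\log p/T}$ for a sufficiently large constant $C_\lambda$.*

Assumption 1 is a strong factor condition. It amounts to conditioning on the factors, so their serial dependence is unrestricted. In Assumption 2, $\Gamma$ reflects the dictionary and the serial correlation within a quarter. Independence across series and quarters is restrictive, and it is what makes exact constants available. Assumption 3 covers a burst of noise and a fixed pattern that affects many series. Either may be accompanied by a factor shock of comparable size. A calm quarter has $\theta=1$.

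We call a fixed $k$ *admissible* if $k>R$, or if $k=R$ and $\theta=O(1)$. The required size of $C_\lambda$ depends only on $(c,\Gamma,\sigma)$ and, for $\widehat m_R$, on the bound on $\theta$. The next lemma shows that the shock does not damage the estimate of $\beta$.

**Lemma 3.1.** *Under Assumptions 1–4, for admissible $k$,*
$$\|\widehat\beta-\beta\|=O_P\big(\sqrt{s\log p/T}\big),\qquad\|\widehat\beta-\beta\|_1=O_P\big(s\sqrt{\log p/T}\big).$$
*The same holds for the frozen estimator with any fixed $k\ge R$.*

To state the main result, define for $\alpha>\|\Gamma\|$
$$J_i(\alpha)=\frac cD\operatorname{tr}\big[\{\Gamma(\alpha I_D-\Gamma)^{-1}\}^i\big],\qquad i=1,2.$$
Both functions decrease from $\infty$ to $0$. Let $\alpha_0$ solve $J_2(\alpha_0)=1$, and put $\nu_0=1+1/J_1(\alpha_0)$. For $\nu\le\nu_0$, set $\mathcal V(\nu)=0$. For $\nu>\nu_0$, let $\alpha_\nu>\alpha_0$ solve $J_1(\alpha_\nu)=1/(\nu-1)$, and set
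$$\mathcal V(\nu)=\frac1\nu\left(\frac1{J_2(\alpha_\nu)}-1\right)>0.$$

**Theorem 3.2.** *Let Assumptions 1–4 hold with a volatility shock.*

*(i) Let $\nu$ be fixed, and suppose that $\Gamma=I_D$ or $s\log p=o(\sqrt T)$. Then $\widehat m_R-m_*\to_P0$, whereas for every fixed $k>R$,*
$$h\to_P\mathcal V(\nu),\qquad \widehat m_k-m_*\to_dN\big(0,\sigma^2\mathcal V(\nu)\big).$$

*(ii) For every fixed $k\ge R$, whether or not $\nu$ is bounded, $\check m_k-m_*=O_P(\sqrt{\nu s\log p/T})$.*

For $\Gamma=I_D$ we have $J_i(\alpha)=c/(\alpha-1)^i$, which gives the formula in the introduction. In general, $(c/D)J_2\le J_1^2\le cJ_2$. Hence, whatever the dictionary,
$$1+\sqrt{1/c}\le\nu_0\le1+\sqrt{D/c}. \tag{4}$$
The limit does not depend on the number of surplus components. Part (ii) shows that the failure is caused by letting the nowcast quarter enter the loadings.

One might hope that estimating the number of factors prevents surplus components. It does so only up to a second threshold,
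$$\theta_{GR}=(1+c^{-1/2})\sqrt{T\log(1+b)}.$$

**Theorem 3.3.** *Let Assumptions 1–3 hold with $\Gamma=I_D$. If $\limsup\theta/\theta_{GR}<1$, then $\widehat k=R$ w.h.p. If $\liminf\theta/\theta_{GR}>1$, then $\widehat k=R+1$ w.h.p.*

Movements of order $T^{1/4}$ standard deviations therefore suffice to add a component. We next describe the resulting nowcast. We also treat the factor-only nowcast $\widehat m^F_k$, called FAMIDAS by Beyhum and Striaukas (2023), which sets $\widehat\beta=0$ in (3).

**Theorem 3.4.** *Let Assumptions 1–4 hold with $\Gamma=I_D$, $\theta\to\infty$ and $k=R+1$. Then $h/(c\theta)\to_P1$, and the following holds.*

*(i) For a volatility shock, or a displacement with $s\log p=o(\theta)$,*
$$\frac{\widehat m_k-m_*}{\sigma\sqrt{c\theta}}\to_dN(0,1).$$

*(ii) Let $\|f_*\|^2=o(\theta)$. For a volatility shock, or a displacement with $T=o(\theta)$,*
$$\frac{\widehat m^F_k-m_*}{\sqrt{c\theta(\sigma^2+\|\beta\|^2)}}\to_dN(0,1).$$

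The limits are centered whatever the alignment of $\xi$ with $\beta$. The surplus regressor is essentially $XM_Bu_*$, so (3) becomes a debiased LASSO for the direction $M_Bu_*$. The role of the sparse part is to lower the residual variance from $\sigma^2+\|\beta\|^2$ to $\sigma^2$.

Under a volatility shock this correction is harmful, because the frozen nowcast has error $o_P(\sqrt\theta)$. Under a displacement it can be essential.

**Theorem 3.5.** *Let Assumptions 1, 2 and 4 hold with $\Gamma=I_D$ and $\sqrt p=o(s)$.*

*(i) Consider a displacement satisfying Assumption 3, with $s\log p=o(\theta)$. For every nowcast $\widetilde m$, even one that uses $(\bar F,B,\xi)$, and every $\kappa>0$,*
$$\liminf_{T\to\infty}\ \sup_{\|\beta\|_0\le s,\ \|\gamma\|\le1}P\big(|\widetilde m-m_*|>\kappa\sigma\sqrt{c\theta}\big)\ge P(|N(0,1)|>\kappa).$$
*For $\widetilde m=\widehat m_{\widehat k}$, the supremum converges to the right-hand side.*

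*(ii) Let $\gamma=0$ and $f_*=0$. Let $\widehat\delta$ be any function of $(X,Y)$ such that, in a calm quarter, $x_*^\top\widehat\delta-m_*\to_P0$ uniformly over $\|\beta\|_0\le s$. Then there is a sequence of $s$-sparse vectors $\beta$ and of displacements, with $\theta/T\to1$, along which*
$$\frac{x_*^\top\widehat\delta}{m_*}\to_P0\qquad\text{and}\qquad\frac{\widehat m_{\widehat k}}{m_*}\to_P1.$$

Part (ii) covers the frozen nowcast, and the sparse MIDAS regression under any tuning that makes it consistent. By Theorems 3.2 and 3.3, $\widehat m_{\widehat k}$ is also consistent in calm quarters. It thus combines two properties that no linear rule fitted before the shock can have together.

## 4 Nowcasting GDP growth

The application of Beyhum and Striaukas (2023) has $K=76$ and $D=4$, with about 145 quarters before 2020 Q2, so that $c\approx2.1$. The following numbers evaluate our limits at these dimensions. They are not estimates from their data.

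By (4), the critical variance ratio lies between 1.7 and 2.4. For $\Gamma=I_D$, a rise of 30% in the idiosyncratic standard deviation reaches it. Doubling that standard deviation adds about $4.5\sigma^2$ to the variance of the error. If $b=1/4$, then $\theta_{GR}\approx9.6$, so the growth ratio estimator adds a component when the standard deviation roughly triples.

At the end of the quarter, those authors report relative root mean squared errors of 0.756 for the factor-augmented and 0.733 for the sparse regression before the pandemic. On the full sample, the figures are 0.251 and 0.559. They also observe that the sparse nowcast understates the movements of 2020, and that the factor-only nowcast is erratic.

Theorem 3.5(ii) produces a tie in calm quarters and an understated crisis, with $\gamma=0$ and a target equation that never changes. Theorem 3.4 produces a noisier factor-only nowcast. Such a pattern therefore does not by itself establish a dense coefficient. We do not claim that this mechanism is what happened in 2020. In particular, it does not explain the gains that they obtain with observed activity indexes.

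In practice, the leverage $h$ is observable and should be reported with the nowcast. In the settings of Theorems 3.2(i) and 3.4(i), the proofs give $\rho=o_P(\sqrt{1+h})$. Hence $\widehat m_k\pm1.96\,\sigma\sqrt{1+h}$ is an asymptotic 95% prediction interval for $y_*$, on both sides of the transition.

## 5 Conclusion

An unusual quarter changes what a factor-augmented sparse MIDAS regression computes. Beyond a sharp threshold, that quarter captures a surplus component, and for large shocks the nowcast becomes a debiased LASSO. This is costly under a burst of noise and minimax under a pervasive displacement when many coefficients are nonzero.

Theorem 3.1 holds for arbitrary panels. The exact limits are proved for Gaussian idiosyncratic errors that are independent across series and quarters, and for a theoretical choice of the penalty. Overlapping MIDAS windows, lagged targets and cross-validation are left open.

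## A Proofs

Sections A.1–A.5 prove the theorems, and Section A.6 proves Lemma 3.1. They use the auxiliary lemmas of Section A.7 and the known results (P1)–(P4) stated in Section A.8.

Let $L$ hold the $k$ leading left singular vectors of $\bar X$, and let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_k)$, so that $\bar XV=L\Lambda$. Put
$$\Pi=I_p-VV^\top,\quad \Delta=\widehat\beta-\beta,\quad u_\perp=M_Bu_*,\quad q=\frac{(-a;1)}{\sqrt{1+h}},\quad r=\bar X^\top q.$$
Write $q=(q_0;q_n)$, where $q_n=(1+h)^{-1/2}$.

The unit vector $q$ and the range of $\operatorname{diag}(M,0)$ are orthogonal to each other and to the columns of $\bar XV$. Counting dimensions gives $I_n-LL^\top=\operatorname{diag}(M,0)+qq^\top$. Consequently,
$$\|L^\top e_n\|^2=\frac h{1+h},\qquad \bar X\Pi=(MX;0)+qr^\top,\qquad r=\Pi r,\qquad \|MX\|\vee\|r\|\le\ell_{k+1}. \tag{5}$$
By (2) and (3),
$$\widehat m_k-m_*=a^\top\mathcal E+\sqrt{1+h}\,\big(r^\top\Delta-q^\top\bar F\gamma\big). \tag{6}$$

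The matrix $Q=\bar X-(U;0)=(FB^\top;x_*^\top)$ has rank at most $R+1$, and $\bar X-\bar U$ has rank at most $R$. Weyl's inequalities give
$$\ell_{R+1}\le\|U\|+\|u_*\|,\qquad \sigma_{j+R+1}(U)\le\ell_j\le\sigma_{j-R-1}(U)\quad(j\ge R+2). \tag{7}$$
Under Assumptions 1 and 2, (P1) then gives $\|U\|\le C\sqrt T$ w.h.p., and $\ell_j^2/T\to_Pz_+$ for each fixed $j\ge R+2$, where $z_+$ is the spectral edge defined in (P1).

### A.1 Proof of Theorem 3.1

*Proof of (i).* By (3), the error equals $a^\top\mathcal E+\rho$, where
$$\rho=(x_*-X^\top a)^\top\widehat\beta+\sum_{t\le T}a_tm_t-m_*.$$
Condition on $(\bar X,m_1,\dots,m_n)$. Then $\rho$ is a function of $M\mathcal E$. Since $Ma=0$, the variable $a^\top\mathcal E\sim N(0,\sigma^2h)$ is independent of $M\mathcal E$. The inequality follows because, among intervals of a given length, the centered one has the largest normal probability.

*Proof of (ii).* Since $B^\top u_\perp=0$, we have $r^\top u_\perp=q_0^\top Uu_\perp+q_n\|u_\perp\|^2$. Hence $q_n\|u_\perp\|\le\|r\|+\|U\|\le2\|U\|$ by (5) and (7). ∎

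### A.2 Proof of Theorem 3.2

*Step 1: the spectral measure of the nowcast quarter.* Let $\nu$ be fixed. Let $\varpi_T$ be the spectral measure of $\bar X\bar X^\top/T$ at $e_n$. It weights each eigenvalue by the squared last entry of the corresponding eigenvector. For nonreal $z$, let $\mathcal R=(z-X^\top X/T)^{-1}$. The Schur complement formula and the identity $T^{-1}X^\top(z-XX^\top/T)^{-1}X=z\mathcal R-I_p$ give
$$\int\frac{\varpi_T(dx)}{z-x}=\frac1{z(1-x_*^\top\mathcal Rx_*/T)}. \tag{8}$$

Apply (8) first to the panel $(U;\eta^\top)$. Its law is invariant under left rotations. The left-hand side therefore differs by $o_P(1)$ from the normalized trace of the resolvent, which tends to $1/\alpha(z)$ by (P1). Thus
$$T^{-1}\eta^\top(z-U^\top U/T)^{-1}\eta\to_P1-\alpha(z)/z.$$
The resolvent in this display differs from $\mathcal R$ by a matrix of rank at most $2R$ and bounded norm, which is independent of $\eta$. So $\eta^\top\mathcal R\eta/T$ has the same limit.

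Next, $B=(X-U)^\top F(F^\top F)^{-1}$ and $\|\mathcal RX^\top\|\le C\sqrt T$ for fixed $z$. Hence $\|\mathcal RB\|=O_P(1)$, and
$$x_*^\top\mathcal Rx_*-u_*^\top\mathcal Ru_*=(x_*+u_*)^\top\mathcal RBf_*=O_P(\sqrt p).$$
It follows that (8) converges in probability to $1/\{\nu\alpha(z)-(\nu-1)z\}$. This function is equivalent to $1/z$ at infinity. It is therefore the transform of a probability measure $\varpi$, and $\varpi_T\to\varpi$ weakly in probability.

*Step 2: the leverage.* At $z=\psi(\alpha)$ with $\alpha>\alpha_0$, the limiting transform equals
$$\frac1{\alpha\{1-(\nu-1)J_1(\alpha)\}}.$$
It is real and meromorphic on $(z_+,\infty)$. It has no pole there if $\nu\le\nu_0$, and otherwise has one simple pole, at $\psi(\alpha_\nu)$. Direct differentiation gives $-\alpha J_1'=J_1+J_2$ and $\psi'=1-J_2$. For $\nu>\nu_0$, the residue is therefore
$$\varpi((z_+,\infty))=\frac{1-J_2(\alpha_\nu)}{1+(\nu-1)J_2(\alpha_\nu)}=\frac{\mathcal V(\nu)}{1+\mathcal V(\nu)}.$$
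For $\nu\le\nu_0$, this mass is zero.

There is no atom at $z_+$. Indeed, $z-z_+=O((\alpha-\alpha_0)^2)$, while the denominator of the transform has at most a simple zero at $\alpha_0$.

For $k>R$, we have $\ell_{k+1}^2/T\to_Pz_+$. By (5), for every $\epsilon>0$, w.h.p.
$$\varpi_T((z_++\epsilon,\infty))\le\frac h{1+h}\le\varpi_T([z_+-\epsilon,\infty)).$$
Hence $h\to_P\mathcal V(\nu)$. For $k=R$, we have $\ell_R\ge\sigma_R(FB^\top)-\|U\|$, so $\ell_R^2/T\to_P\infty$. Tightness of $\varpi_T$ then gives $h\to_P0$.

*Step 3: the remainder.* By Lemma A.1(iv), $q^\top\bar F\gamma=o_P(1)$. If $s\log p=o(\sqrt T)$, Lemmas 3.1 and A.1(ii) give
$$|r^\top\Delta|\le\|r\|_\infty\|\Delta\|_1=O_P(s\log p/\sqrt T)=o_P(1).$$
If $\Gamma=I_D$, Lemma A.2 gives $r^\top\Delta=O_P(\|\Delta\|)=o_P(1)$. Part (i) now follows from (6), since $a^\top\mathcal E=\sigma\sqrt h\,Z$.

*Step 4: the frozen nowcast.* In this step, $L,\Lambda,V,\Pi,M,\Delta$ refer to $X$ instead of $\bar X$. The nowcast equals $x_*^\top(\beta+d)$, where
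$$d=\Pi\Delta+V\Lambda^{-1}L^\top(F\gamma+\mathcal E).$$
We have $\sigma_k(X)\ge\sigma_{k+R}(U)\ge C'\sqrt T$ w.h.p., and $\|L^\top\mathcal E\|=O_P(1)$. The identity $F=(X-U)B(B^\top B)^{-1}$ gives $\|\Lambda^{-1}L^\top F\|=O_P(T^{-1/2})$ and $\|MF\|=O_P(1)$. Thus $\|d\|\le\|\Delta\|+O_P(T^{-1/2})$.

Moreover, $\|MX\|\le\|U\|$ and
$$F(B^\top d-\gamma)=MX\Delta-MF\gamma+LL^\top\mathcal E-Ud,$$
so that $\|B^\top d-\gamma\|=O_P(\|\Delta\|+T^{-1/2})$. The error is $f_*^\top(B^\top d-\gamma)+\sqrt\nu\,\eta^\top d$, where $\eta$ is independent of $d$. Lemma 3.1 now proves (ii). ∎

### A.3 Proof of Theorem 3.3

For $\Gamma=I_D$, we have $z_+=(1+\sqrt c)^2$. By (7), for fixed $j\ge R+1$,
$$\sum_{i>j}\ell_i^2=\|U\|_F^2+O_P(T)=(1+o_P(1))Tp.$$
Hence, for fixed $j\ge R+2$, we have $T\omega_j\to_P(1+c^{-1/2})^2$ and $GR(j)\to_P1$.

If $\theta=o(T)$, then $\|\bar X-(FB^\top;0)\|=o_P(\sqrt{Tp})$. In that case, $\omega_1,\dots,\omega_R$ have positive finite limits, with $\omega_R\to_Pb$, and $GR(j)=O_P(1)$ for $j<R$. By passing to subsequences, it suffices to consider three cases.

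*Case 1: $\theta=O(1)$.* By (7), $\omega_{R+1}$ is of exact order $1/T$. So $GR(R)$ is of order $T$ and $GR(R+1)=O_P(1)$. Thus $\widehat k=R$ w.h.p.

*Case 2: $\theta\to\infty$ and $\theta=o(T)$.* Lemma A.3 gives $\omega_{R+1}=(1+o_P(1))\theta/T$. Therefore
$$GR(R)=(1+o_P(1))\frac{T\log(1+b)}\theta,\qquad GR(R+1)=(1+o_P(1))\frac{\theta}{(1+c^{-1/2})^2}.$$
Both diverge, and $GR(R+1)/GR(R)=(1+o_P(1))(\theta/\theta_{GR})^2$.

*Case 3: $\liminf\theta/T>0$.* Lemma A.3 gives $\ell_{R+1}^2\ge C'Tp$ w.h.p. For $j\le R+1$, we have $\sum_{i>j}\ell_i^2\le R\ell_j^2+2Tp$ w.h.p., so $\omega_j$ is bounded away from zero. It is also at most polynomial in $T$. Hence $GR(j)=O_P(\log T)$ for $j\le R$, while $GR(R+1)\ge C'T$ w.h.p. ∎

### A.4 Proof of Theorem 3.4

The claim about $h$ is part of Lemma A.3. By (6) and Lemma A.1(iv),
$$\frac{\widehat m_k-m_*}{\sqrt h}=\sigma Z+(1+o_P(1))\,r^\top\Delta+o_P(1). \tag{9}$$

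*Proof of (i).* By Lemma A.2, $r^\top\Delta$ is $O_P(\|\Delta\|)$ for a volatility shock, and $O_P((1+\sqrt{T/\theta})\|\Delta\|)$ for a displacement. Both are $o_P(1)$ by Lemma 3.1.

*Proof of (ii).* Equation (9) holds for $\widehat m^F_k$ with $\Delta=-\beta$. In the notation of Lemma A.2, we now have $\bar r=o_P(1)$ and $\tau^2\to_P1$. By (7) and Lemma A.3,
$$\|A_k\|\le(\ell_k^2-\ell_{k+1}^2)^{-1}=o_P(1/p).$$
So the law of $r^\top\beta$ given $\mathcal F$ is within $o_P(1)$ of $N(\bar r^\top\beta,\tau^2\|\Pi\beta\|^2)$ in total variation. By Lemma A.1(ii),
$$\|V^\top\beta\|\le\sqrt{ks}\,\|V\|_\infty\|\beta\|=o_P(\|\beta\|),$$
so that $\|\Pi\beta\|=(1+o_P(1))\|\beta\|$. Since $Z$ is standard normal and $\mathcal F$-measurable, the result follows. ∎

### A.5 Proof of Theorem 3.5

Let $\pi=s/(2p)$, and let $\iota_1,\dots,\iota_p$ be i.i.d. Bernoulli$(\pi)$. The event $\mathcal I=\{\sum_j\iota_j\le s\}$ holds w.h.p.

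*Proof of (i).* The assumptions imply $\theta/\sqrt T\to\infty$. Theorems 3.3 and 3.4 hold along every sequence of parameters, which proves the claim about $\widehat m_{\widehat k}$.

For the lower bound, rescale so that $\sigma=1$. Fix $C_0>0$ and put $w=\xi/\|\xi\|$. Draw $v$ uniformly from $[-C_0,C_0]$, draw $\iota$ conditionally on $\mathcal I$, and set
$$\beta_j=\frac{vw_j\iota_j}{\pi\sqrt T},\qquad\gamma=-B^\top\beta,\qquad d=\beta-\frac{vw}{\sqrt T}.$$
Then $Y=U\beta+\mathcal E$ and $m_*=u_*^\top\beta$.

Given $v$, and before conditioning on $\mathcal I$, the $d_j$ are independent and centered. They satisfy $|d_j|\le C/s$ and $Ed_j^2\le C\pi/s^2$. On $\mathcal I$, we have $\|d\|^2\le C/s$. It follows that $\gamma=-B^\top d=o_P(1)$, so the prior lies in the parameter set w.h.p. It also follows that $\xi^\top d=o_P(\|\xi\|/\sqrt T)$ and $\eta^\top\beta=o_P(1)$. Hence
$$m_*/\sqrt{c\theta}=v+o_P(1).$$

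Given $v$, let $\chi^2$ be the chi-square divergence of the law of $(U,\eta,Y)$ from its law when $d=0$. With $d'$ an independent copy of $d$,
$$1+\chi^2=E\exp(d^\top U^\top Ud')=E\big\{(1-d^\top d')^2-\|d\|^2\|d'\|^2\big\}^{-T/2}\le e^{CT/s^2}E\exp(Td^\top d').$$
Removing the conditioning on $\mathcal I$ costs a factor $1+o(1)$. Since $T|d_jd_j'|\le CT/s^2\to0$ and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$1+\chi^2\le(1+o(1))\exp\big(CpT^2\pi^2/s^4\big)\to1,$$
uniformly in $v$.

Up to $o(1)$ in total variation, the data therefore follow $Y=vUw/\sqrt T+\mathcal E$. This is a normal location experiment for $v$, with variance $T/\|Uw\|^2\to_P1$. Under the uniform prior, any estimator falls within $\kappa'$ of $v$ with probability at most $P(|N(0,1)|\le\kappa')+C/C_0+o(1)$, where $C$ is now an absolute constant. Letting $C_0\to\infty$ and $\kappa'\downarrow\kappa$ completes the proof.

*Proof of (ii).* Let $\zeta_1,\dots,\zeta_p$ be independent random signs, let $\iota$ be unconditioned, and set
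$$\beta_j=\zeta_j\iota_j/\sqrt T,\qquad\xi=\sqrt T\,M_B\zeta.$$
We have $\|P_B\zeta\|=O_P(1)$ and $\|P_B\zeta\|_\infty\le C\|P_B\zeta\|/\sqrt p$. Hence, w.h.p., $\beta$ is $s$-sparse and $\xi$ is a displacement with $\|\xi\|_\infty\le2\sqrt T$ and $\theta=(1+o(1))T$. Also, $m_*=(1/2+o_P(1))s$.

In a calm quarter, the error of the linear rule is $\eta^\top(\widehat\delta-\beta)$. The hypothesis thus gives $\|\widehat\delta-\beta\|=o_P(1)$. Since $\|\beta\|^2\le s/T\to0$ w.h.p., we get $\|\widehat\delta\|=o_P(1)$. Therefore $x_*^\top\widehat\delta=\sqrt T\zeta^\top\widehat\delta+o_P(\sqrt T)$.

We now bound the matrix $\Psi=E[\zeta\zeta^\top\mid X,Y]$. We work on the event $\max_j\|Xe_j\|^2\le CT$, which holds w.h.p. Fix $i\ne j$, and condition on $(X,Y)$ and on all $(\zeta_l,\iota_l)$ with $l\notin\{i,j\}$. If $\iota_i=0$, the sign $\zeta_i$ is independent of everything else, and likewise for $j$. Hence
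$$\big|E[\zeta_i\zeta_j\mid\cdot\,]\big|\le P(\iota_i=\iota_j=1\mid\cdot\,)\le\frac{\pi^2}{(1-\pi)^2}\,\mathcal L_{ij}.$$
Here $\mathcal L_{ij}$ is the likelihood ratio of $\iota_i=\iota_j=1$ against $\iota_i=\iota_j=0$, averaged over the four sign pairs. All the Gaussian means involved lie within bounded distance of each other, so $E[\mathcal L_{ij}^2\mid X]\le C$. Jensen's inequality gives $E[\Psi_{ij}^2\mid X]\le C\pi^4$. Therefore
$$\|\Psi\|\le1+\|\Psi-I_p\|_F=O_P(1+p\pi^2)=O_P(s^2/p).$$

Since $E[(\zeta^\top\widehat\delta)^2\mid X,Y]\le\|\Psi\|\|\widehat\delta\|^2$, we get $x_*^\top\widehat\delta=o_P(s)$. So $x_*^\top\widehat\delta/m_*\to_P0$ under the prior. By Fubini's theorem, this also holds along a deterministic sequence $(\zeta,\iota)$ that has the properties listed at the start. Along that sequence, Theorems 3.3 and 3.4 give $\widehat m_{\widehat k}-m_*=O_P(\sqrt T)=o_P(s)$. ∎

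### A.6 Proof of Lemma 3.1

By (5) and $M_FX=M_FU$, for all $d\in\mathbb R^p$,
$$\|MXd\|\ge\|\bar X\Pi d\|-|r^\top d|\ge\|M_FUd\|-\|U\|\|V^\top d\|-|r^\top d|.$$
In an orthonormal basis of the range of $M_F$, the matrix $M_FU$ has $T-R$ i.i.d. $N(0,I_K\otimes\Gamma)$ rows. So (P2) and Lemma A.1(ii) give, uniformly in $d$,
$$\|MXd\|/\sqrt T\ge C'\|d\|-O_P\big(\sqrt{\log p/T}\big)\|d\|_1. \tag{10}$$

Given $\bar X$, the entries of $X^\top M\mathcal E$ are centered normal with standard deviation at most $\sigma\ell_{k+1}$. By Lemma A.1(i), $\|X^\top M\mathcal E\|_\infty/T\le\lambda/(2\sqrt D)$ w.h.p. when $C_\lambda$ is large. Also,
$$\|MF\|\le(\|MX\|+\|U\|)/\sigma_R(B)=O_P(1).$$

Let $\mathcal S$ be the union of the groups that meet the support of $\beta$, so that $|\mathcal S|\le Ds$. We have $D^{-1/2}\|d\|_1\le\Omega(d)\le\|d\|_1$ and $\Omega(\beta)-\Omega(\widehat\beta)\le2\Omega(\Delta_{\mathcal S})-\Omega(\Delta)$. Compare the objective at $\widehat\beta$ and at $\beta$, and use $2\Delta^\top X^\top MF\gamma\le\|MX\Delta\|^2/2+2\|MF\gamma\|^2$. This yields
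$$\frac1{2T}\|MX\Delta\|^2+\lambda\Omega(\Delta)\le4\lambda\sqrt{Ds}\,\|\Delta\|+\frac2T\|MF\gamma\|^2.$$

If the second term on the right is the larger one, then $\|\Delta\|\le\|\Delta\|_1=O_P(1/(T\lambda))=O_P(\lambda)$. Otherwise, $\|\Delta\|_1\le8D\sqrt s\|\Delta\|$. Then (10) and $s\log p=o(T)$ give $\|MX\Delta\|^2/T\ge C'\|\Delta\|^2$ w.h.p., and so $\|\Delta\|\le C\lambda\sqrt s$.

For the frozen estimator, replace $\bar X$ by $X$ and $r$ by $0$. We have $\sigma_{k+1}(X)\le\|U\|$, and the proof of Lemma A.1(ii) applies unchanged. ∎

### A.7 Auxiliary lemmas

**Lemma A.1.** *Under Assumptions 1–3, for admissible $k$:*

*(i) $\ell_{k+1}\le C\sqrt T$ w.h.p., and $\|\Pi B\|=O_P(1)$;*

*(ii) $\|V\|_\infty=O_P(\sqrt{\log p/p})$ and $\|r\|_\infty=O_P(\sqrt{\log p})$;*

*(iii) $q_n=O_P(\theta^{-1/2})$;*

*(iv) $\|\bar F^\top q\|=O_P(T^{-1/2})$.*

*Proof of (i).* The first claim follows from (7). The second follows from $\sigma_R(F)\|\Pi B\|\le\|(X-U)\Pi\|\le\ell_{k+1}+\|U\|$.

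*Proof of (ii).* Let $\mathcal A$ be the span of $\xi$ and the columns of $B$. Every $w\in\mathcal A$ satisfies $\|w\|_\infty\le C\|w\|/\sqrt p$.

The law of $\bar X$ is invariant under $\bar X\mapsto\bar XO$ for $O$ in the following group. For a displacement, it consists of all orthogonal matrices that fix $\mathcal A$ pointwise. For a volatility shock, it consists of the matrices $O'\otimes I_D$ with $O'$ orthogonal and $O'\widetilde B=\widetilde B$. This map preserves $L$ and $q$, and sends $(V,r)$ to $(O^\top V,O^\top r)$.

Draw $O$ from the Haar measure of the group. For fixed $w\perp\mathcal A$, concentration on the sphere and a union bound give $\|O^\top w\|_\infty\le C\|w\|\sqrt{\log p/p}$ w.h.p. For a volatility shock, this is applied to each of the $D$ subvectors of length $K$. Decompose $r$ and the columns of $V$ along $\mathcal A$ and $\mathcal A^\perp$, and use $\|r\|\le\ell_{k+1}$.

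*Proof of (iii).* For $k>R$, use Theorem 3.1(ii) and $\|u_\perp\|^2\ge C'\theta p$ w.h.p. For $k=R$, the size $\theta$ is bounded and $q_n\le1$.

*Proof of (iv).* Let $E=(U;\sqrt\nu\eta^\top)$, $H=EB(B^\top B)^{-1}$ and $\widetilde F=\bar F+H$. Then
$$\bar X=\widetilde FB^\top+e_n\xi^\top+EM_B.$$
By (i), $\widetilde F^\top q=(B^\top B)^{-1}B^\top\Pi r=O_P(T^{-1/2})$. It remains to bound $H^\top q$. The last row of $H$ contributes $O_P(q_n\sqrt{\nu/p})=O_P(T^{-1/2})$, by (iii).

Let $H_0$ and $\widetilde F_0$ denote the first $T$ rows of $H$ and $\widetilde F$. Both $\|H_0\|_F$ and $\|F^\top H_0\|$ are $O_P(1)$, so
$$\|P_{\widetilde F_0}H_0\|\le\|\widetilde F_0^\top H_0\|/\sigma_R(\widetilde F_0)=O_P(T^{-1/2}).$$

Since $M_B(I_K\otimes\Gamma)B=0$, the matrix $EM_B$ is independent of $H$. Given $H$, the law of $\bar X$ is thus invariant under left multiplication by $\operatorname{diag}(O,1)$, for orthogonal $O$ with $O\widetilde F_0=\widetilde F_0$. This map sends $q_0$ to $Oq_0$. So $M_{\widetilde F_0}q_0$ is spherically distributed in dimension $T-R$, with norm at most one. Hence the conditional expectation of $\|H_0^\top M_{\widetilde F_0}q_0\|^2$ given $H$ is at most $\|H_0\|_F^2/(T-R)$. ∎

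**Lemma A.2.** *Let Assumptions 1–3 hold with $\Gamma=I_D$, and let $k$ be admissible. Let $\mathcal F$ be generated by $(L,\Lambda,V,MX,\mathcal E)$, so that $q$ and $\Delta$ are $\mathcal F$-measurable. Define*
$$S=\bar FB^\top+e_n\xi^\top,\quad\Theta=\operatorname{diag}(I_T,1/\nu),\quad\tau^2=\frac{1+h}{h+1/\nu},\quad\bar r=\tau^2\Pi S^\top\Theta q,$$
*and $A_j=(\ell_j^2I_p-X^\top MX)^{-1}$ for $j\le k$.*

*(i) Given $\mathcal F$, the law of $r$ has a density with respect to $N(\bar r,\tau^2\Pi)$ that is proportional to*
$$W(r)=\prod_{j\le k}(1-r^\top A_jr)_+ .$$

*(ii) For every $\mathcal F$-measurable $d$, we have $E[(r^\top d)^2\mid\mathcal F]\le(\tau^2+\|\bar r\|^2)\|d\|^2$.*

*(iii) The conditional law of $r$ is within $k\|A_k\|(\tau^2p+\|\bar r\|^2)$ of $N(\bar r,\tau^2\Pi)$ in total variation.*

*(iv) We have $\tau^2=O_P(1)$ and*
$$\|\bar r\|=O_P\big(T^{-1/2}+\|f_*\|/\sqrt\theta+\mathbf 1_{\{\xi\ne0\}}\sqrt{T/\theta}\big).$$

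*Proof of (i).* Given $(L,\Lambda,V)$, view $\bar X\Pi$ as an $(n-k)\times(p-k)$ matrix, in orthonormal bases of $\mathrm{col}(L)^\perp$ and $\mathrm{col}(V)^\perp$. Apply (P4) to this matrix and to $\bar X$. The only factor in the ratio of the two Jacobians that involves the trailing singular values is $\prod_{j\le k<i}(\ell_j^2-\ell_i^2)$. So $\bar X\Pi$ has conditional Lebesgue density proportional to
$$\exp\Big[-\tfrac12\operatorname{tr}\{(\bar X-S)^\top\Theta(\bar X-S)\}\Big]\ \mathbf 1\{\|\bar X\Pi\|<\ell_k\}\prod_{j\le k}\det\big(\ell_j^2I_p-\Pi\bar X^\top\bar X\Pi\big). \tag{11}$$

Both $M$ and $q$ are functions of $L$. By (5), $(MX,r)$ are therefore orthogonal coordinates for $\bar X\Pi$, and $\Pi\bar X^\top\bar X\Pi=X^\top MX+rr^\top$.

Now fix $MX$. The $j$th determinant is proportional to $1-r^\top A_jr$, and the indicator becomes $\mathbf 1\{r^\top A_kr<1\}$. Since $0\preceq A_j\preceq A_k$, their product is proportional to $W(r)$.

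In the exponent, write $\bar X=\bar X^\circ+qr^\top$, where $\bar X^\circ=L\Lambda V^\top+(MX;0)$. Because $V^\top r=0$ and $Mq_0=0$,
$$q^\top\Theta\bar X^\circ r=q_0^\top MXr=0.$$
Also, $q^\top\Theta q=\tau^{-2}$. The terms involving $r$ thus reduce to $-\|r\|^2/(2\tau^2)+r^\top\Pi S^\top\Theta q$, which proves (i).

*Proof of (ii).* The function $W$ is even and log-concave. For $w\in\mathrm{col}(\Pi)$, let $g(w)$ be the mean of the law in (i) with $\bar r$ replaced by $w$. By (P3), the covariance of that law is at most $\tau^2I_p$. The Jacobian of $g$ is this covariance divided by $\tau^2$, so $g$ is 1-Lipschitz. Evenness gives $g(0)=0$, and hence $\|g(\bar r)\|\le\|\bar r\|$. Adding the variance and the squared mean of $r^\top d$ gives the bound.

*Proof of (iii).* Take expectations under $N(\bar r,\tau^2\Pi)$. Since $0\le W\le1$, the distance is
$$E(1-W/EW)_+\le E(1-W)\le\sum_{j\le k}E\,r^\top A_jr.$$

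*Proof of (iv).* If $h\ge1$, then $\tau^2\le2$. Otherwise, $\tau^2\le\nu\le2\theta q_n^2$, which is $O_P(1)$ by Lemma A.1(iii). Next,
$$S^\top\Theta q=B\bar F^\top q-(1-1/\nu)q_nBf_*+q_n\xi/\nu .$$
For a displacement, $\|\Pi\xi\|\le\|\Pi x_*\|+\|\Pi B\|\|f_*\|+\|\eta\|$, and $\|\Pi x_*\|\le\ell_{k+1}$. The claim follows from Lemma A.1. ∎

**Lemma A.3.** *Let Assumptions 1–3 hold with $\Gamma=I_D$ and $\theta\to\infty$. Then $\ell_{R+1}^2\ge C'p\min(\theta,T)$ w.h.p. If $\theta=o(T)$, then $\ell_{R+1}^2/(\theta p)\to_P1$. For $k=R+1$, and whether or not $\theta=o(T)$, we have $h/(c\theta)\to_P1$.*

*Proof.* Write $x_*=B\widetilde f_*+u_\perp$. Then $\|u_\perp\|^2=(1+o_P(1))\theta p$, and $\|\widetilde f_*\|\le C\sqrt\theta$ w.h.p. Let $\widehat u=u_\perp/\|u_\perp\|$. The row space $\mathcal N$ of $Q$ is spanned by $\widehat u$ and the columns of $B$. For $w\in\mathbb R^p$, put $w_1=B^\top w$ and $w_2=\widehat u^\top w$, so that
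$$Qw=\big(Fw_1;\ \widetilde f_*^\top w_1+\|u_\perp\|w_2\big).$$
This gives
$$\|w_1\|\le\frac{\|Qw\|}{\sigma_R(F)},\qquad |w_2|\le\Big(1+\frac{\|\widetilde f_*\|}{\sigma_R(F)}\Big)\frac{\|Qw\|}{\|u_\perp\|}.$$
For $w\in\mathcal N$, we also have $\|w\|\le\|w_1\|/\sigma_R(B)+|w_2|$. Together with $\|Q\widehat u\|=\|u_\perp\|$, these bounds show that w.h.p.
$$\frac1{\|u_\perp\|}\le\frac1{\sigma_{R+1}(Q)}\le\frac1{\|u_\perp\|}+\frac C{\sqrt{Tp}}.$$
The first two claims follow from $|\ell_{R+1}-\sigma_{R+1}(Q)|\le\|U\|$.

Now let $k=R+1$. Since $V=\bar X^\top L\Lambda^{-1}$, the projection of $V$ on $\mathcal N^\perp$ has norm at most $\|U\|/\ell_{R+1}=o_P(1)$. So, w.h.p., $w\mapsto(w_1,w_2)$ maps $\mathrm{col}(V)$ onto $\mathbb R^{R+1}$. Moreover, uniformly over $w\in\mathrm{col}(V)$,
$$\|w-w_2\widehat u\|=o_P(1)(\|w_1\|+|w_2|).$$

The vector $U\widehat u$ is $N(0,I_T)$, so the Gram matrix of $(F,U\widehat u)/\sqrt T$ tends to $I_{R+1}$. As $Xw=Fw_1+Uw$, we obtain $\|Xw\|^2=(1+o_P(1))T(\|w_1\|^2+w_2^2)$ uniformly. Hence
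$$h=\max_{0\ne w\in\mathrm{col}(V)}\frac{(x_*^\top w)^2}{\|Xw\|^2}=(1+o_P(1))\frac{\|\widetilde f_*\|^2+\|u_\perp\|^2}T=(1+o_P(1))\,c\theta.\qquad∎$$

### A.8 Pre-existing results

**(P1)** (Silverstein, 1995; Silverstein and Choi, 1995; Bai and Silverstein, 1998.) Let $U$ be as in Assumption 2, with $p/T\to c$, and let $\psi(\alpha)=\alpha\{1+J_1(\alpha)\}$. The empirical spectral distribution of $UU^\top/T$ converges weakly in probability to a law $\mathcal P$ whose support has right endpoint $z_+=\psi(\alpha_0)$. Define $\alpha(z)$ by $1/\alpha(z)=\int(z-x)^{-1}\mathcal P(dx)$. On $(z_+,\infty)$, this function is the inverse of the increasing map $\psi:(\alpha_0,\infty)\to(z_+,\infty)$. For each fixed $j$, $\sigma_j(U)^2/T\to_Pz_+$.

**(P2)** (Raskutti, Wainwright and Yu, 2010.) Let the $m\times p$ matrix $H$ have i.i.d. $N(0,\Sigma)$ rows. With probability at least $1-Ce^{-C'm}$, for all $d\in\mathbb R^p$,
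$$\frac{\|Hd\|}{\sqrt m}\ge\frac14\|\Sigma^{1/2}d\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\frac{\log p}m}\,\|d\|_1.$$

**(P3)** (Brascamp and Lieb, 1976.) A probability law that has a log-concave density with respect to $N(w,\tau^2I)$ has covariance at most $\tau^2I$.

**(P4)** (See Edelman and Rao, 2005.) In the coordinates of the singular value decomposition, Lebesgue measure on $n\times p$ matrices is, up to a constant, a product of three measures. Two are the uniform measures on the left and right orthonormal frames. The third is
$$\prod_i\ell_i^{|p-n|}\prod_{i<j}(\ell_i^2-\ell_j^2)\,d\ell\qquad\text{on }\ell_1>\dots>\ell_{\min(n,p)}>0.$$
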